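\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\textbf{A short proof of the construction theorem for transformed copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be a bivariate copula, and let $\phi,\psi:[0,1]\to[0,1]$ be continuous increasing functions with $\phi(1)=\psi(1)=1$, where $\phi$ is strictly increasing and concave. Xie, Yang and Zhu showed that $\phi^{[-1]}(C(\phi(u\wedge v),\psi(u\vee v)))$ is a copula if $C(\phi(u),\psi(v))\le C(\phi(v),\psi(u))$ whenever $u\le v$. We prove this theorem by a single computation on a square, with no case distinction and no auxiliary lemma. The same idea shows that the concavity of $\phi$ can be replaced by the assumption that the ordinary distortion of $C$ by $\phi$ is a copula.
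\\
\textbf{\textit{Keywords:}} Transformed copula; 2-increasing function; Concave distortion.
\end{abstract}

\section{Introduction}

Copulas describe the dependence between random variables separately from their marginal distributions; a standard reference is \citet{Nelsen2006}. When two lifetimes or default times can coincide, one needs copulas that put mass on the main diagonal. Such copulas are often given by two formulas, one on each side of the diagonal. The main task is then to show that the rectangles crossing the diagonal have nonnegative volume.

Several constructions are of this kind. \citet{DKMS2007} and \citet{Nelsen2008} joined two copulas along a common diagonal section. \citet{DQS2007} extended the Archimedean family by applying different generators to $u\wedge v=\min(u,v)$ and $u\vee v=\max(u,v)$. \citet{XYZ2017} allowed an arbitrary base copula $C$ and introduced the function
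\begin{equation}\label{eq:TF}
C_{\phi,\psi}(u,v)=\phi^{[-1]}\bigl(C(\phi(u\wedge v),\psi(u\vee v))\bigr),\qquad u,v\in[0,1],
\end{equation}
where $\phi$ and $\psi$ are continuous increasing maps of $[0,1]$ into itself that fix $1$, and $\phi$ is strictly increasing with pseudo-inverse $\phi^{[-1]}$. Their main result, Theorem 2.1 of that paper, says that $C_{\phi,\psi}$ is a copula, the transformed (TF) copula, when $\phi$ is concave and
\begin{equation}\label{eq:cond}
C(\phi(u),\psi(v))\le C(\phi(v),\psi(u))\qquad\text{for all }0\le u\le v\le1 .
\end{equation}
For exchangeable $C$ and $\psi=\phi$, this is the classical result on concave distortions \citep{DS2005,KMP2005,Morillas2005}; see \citet{HHMS2026} for a recent account.

The only earlier proof of the full theorem known to us is the original one. It cuts a rectangle into pieces of three types according to their position relative to the diagonal. Two of the types are treated separately, each by means of two quoted lemmas: the convexity of $\phi^{[-1]}$ and a majorization inequality of \citet{MO1979}. In this paper we give a shorter proof, which rests on two observations.

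(1). \textit{All squares can be treated alike.} By continuity, only squares have to be tested. The two vertices of a square that count positively in its volume are never separated by the diagonal, so the same formula holds at both. At the two vertices that count negatively, \eqref{eq:cond} makes this formula an upper bound. It therefore does not matter whether the square meets the diagonal.

(2). \textit{The definition of concavity is enough.} It bounds the values at the negative vertices by two complementary convex combinations of the values at the positive vertices. The sum of these two bounds is the required inequality.

Section 2 fixes the notation and proves the theorem. Section 3, which is not needed for that proof, applies the first observation to functions $\phi$ that need not be concave. Section 4 concludes.

\section{The construction theorem}

We begin with the definitions, then prove the theorem and compare the proof with earlier arguments.

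\subsection{Preliminaries}

Throughout, increasing means non-decreasing. For $F:[0,1]^2\to\mathbb{R}$, the $F$-volume of a rectangle $[u,u']\times[v,v']\subset[0,1]^2$ is
$$F(u,v)+F(u',v')-F(u,v')-F(u',v),$$
and $F$ is 2-increasing if all these volumes are nonnegative. A copula is a 2-increasing function $C:[0,1]^2\to[0,1]$ with $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$ for all $t$. The rectangles $[u,u']\times[0,v]$ and $[u,u']\times[v,1]$ give $0\le C(u',v)-C(u,v)\le u'-u$, and likewise in the second variable. Hence a copula is continuous and increasing in each variable.

A copula $C$ is supermigrative \citep{DR2012} if it is exchangeable, that is, symmetric, and
\begin{equation}\label{eq:sm}
C(x,\alpha y)\le C(\alpha x,y)\qquad\text{for all }\alpha\in[0,1],\ 0\le y\le x\le1 .
\end{equation}

Following \citet{XYZ2017}, we write $\Psi$ for the set of continuous increasing functions $\psi:[0,1]\to[0,1]$ with $\psi(1)=1$, and $\Phi$ for the set of its strictly increasing members. The pseudo-inverse of $\phi\in\Phi$ is $\phi^{[-1]}(t)=\phi^{-1}(t\vee\phi(0))$. It is continuous and increasing, and for $t,z\in[0,1]$ we have $\phi^{[-1]}(\phi(z))=z$ and
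\begin{equation}\label{eq:inv}
\phi^{[-1]}(t)\le z\iff t\le\phi(z).
\end{equation}

\subsection{The theorem and its proof}

The following is Theorem 2.1 of \citet{XYZ2017}. In its second part we consider $\phi/\psi$ only on $(0,1]$, so that $\psi(0)=0$ is allowed.

\begin{thm}\label{thm:main}
Let $C$ be a bivariate copula, and let $(\phi,\psi)\in\Phi\times\Psi$ with $\phi$ concave.

\noindent(1). If \eqref{eq:cond} holds, then $C_{\phi,\psi}$ is a copula.

\noindent(2). If $C$ is supermigrative and $\phi/\psi$ is defined and increasing on $(0,1]$, then \eqref{eq:cond} holds, and so $C_{\phi,\psi}$ is a copula.
\end{thm}

\begin{proof}
(1). Write $F=C_{\phi,\psi}$ and $H(s,t)=C(\phi(s),\psi(t))$. Like $C$, the function $H$ is 2-increasing and increasing in each variable. Condition \eqref{eq:cond} says that $H(s\wedge t,s\vee t)\le H(s,t)$, so \eqref{eq:inv} gives, for all $s,t,z\in[0,1]$,
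\begin{equation}\label{eq:key}
H(s,t)\le\phi(z)\ \Longrightarrow\ F(s,t)\le z,\qquad\text{and conversely if }s\le t.
\end{equation}

The function $F$ is symmetric and continuous. It satisfies $F(0,t)=0$ and $F(t,1)=t$, because $H(0,t)\le\phi(0)$ and $H(t,1)=\phi(t)$. Volumes are additive, and every rectangle with rational vertices is tiled by finitely many squares. By continuity, it thus suffices to show that each square $[u,u']\times[v,v']$ has nonnegative $F$-volume.

By symmetry we may assume $u\le v$. Since $u'-u=v'-v$, we then also have $u'\le v'$. Put $x=F(u,v)$ and $y=F(u',v')$. The converse in \eqref{eq:key} gives $H(u,v)\le\phi(x)$ and $H(u',v')\le\phi(y)$. As $H(u,v')$ lies between $H(u,v)$ and $H(u',v')$, there is a $\lambda\in[0,1]$ such that
\begin{align*}
H(u,v')&=(1-\lambda)H(u,v)+\lambda H(u',v')\le\phi\bigl((1-\lambda)x+\lambda y\bigr),\\
H(u',v)&\le\lambda H(u,v)+(1-\lambda)H(u',v')\le\phi\bigl(\lambda x+(1-\lambda)y\bigr).
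\end{align*}
Here the equality is the choice of $\lambda$, the inequality below it follows because $H$ is 2-increasing, and the two inequalities on the right follow from the concavity of $\phi$. Applying \eqref{eq:key} to both lines and adding, we obtain
$$F(u,v')+F(u',v)\le x+y=F(u,v)+F(u',v').$$

\noindent(2). Let $0<u\le v$ and $\alpha=\phi(v)/\psi(v)$. The monotonicity of $\phi/\psi$ gives $\alpha\le1$ and $\phi(u)\le\alpha\psi(u)$. By exchangeability and \eqref{eq:sm},
$$C(\phi(u),\psi(v))\le C(\psi(v),\alpha\psi(u))\le C(\alpha\psi(v),\psi(u))=C(\phi(v),\psi(u)).$$
This extends to $u=0$ by continuity.
\end{proof}

\begin{rem}
Part (1) shares with the original proof the check of the boundary values and the use of additivity. The difference lies in the role of \eqref{eq:cond}. In \citet{XYZ2017} it enters a separate computation for the squares centered on the diagonal. Here it is read as the global bound \eqref{eq:key}, which is exact at both positive vertices of the square, and one computation covers all positions.
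\end{rem}

\begin{rem}
The individual devices are familiar. Testing only the cells of a grid is standard for Monge matrices \citep{BKR1996}. The use of complementary weights is the classical way to prove two-term majorization inequalities \citep{MO1979}. Applying it to $\phi$ through \eqref{eq:inv} makes both lemmas of the original proof unnecessary. Part (2) is essentially the computation of \citet{XYZ2017}, included for completeness.
\end{rem}

\section{TF copulas without concavity}

For $\phi\in\Phi$, the ordinary distortion of $C$ is $C_\phi(u,v)=\phi^{[-1]}(C(\phi(u),\phi(v)))$. For a fixed $C$, it may be a copula although $\phi$ is not concave; conditions for a distortion to be a copula are studied by \citet{Ricci2024}. The reduction to squares applies to every such $\phi$.

\begin{prop}\label{prop:ext}
Let $C$ be a bivariate copula, and let $(\phi,\psi)\in\Phi\times\Psi$ satisfy \eqref{eq:cond}. If $C_\phi$ is a copula, then so is $C_{\phi,\psi}$.
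\end{prop}

\begin{proof}
As noted by \citet[Remark 2.2]{XYZ2017}, taking $v=1$ in \eqref{eq:cond} gives $\phi\le\psi$. Hence $g=\phi^{-1}\circ\psi$ is a well-defined increasing map of $[0,1]$ into itself, and
$$G(s,t):=C_\phi(s,g(t))=\phi^{[-1]}\bigl(C(\phi(s),\psi(t))\bigr)$$
is 2-increasing. By \eqref{eq:cond}, the function $F=C_{\phi,\psi}$ satisfies $F(s,t)\le G(s,t)$, with equality if $s\le t$.

In the proof of Theorem \ref{thm:main}, neither the boundary values nor the reduction to squares used concavity. So it remains to consider a square $[u,u']\times[v,v']$ with $u\le v$ and $u'\le v'$, for which
\[
F(u,v')+F(u',v)\le G(u,v')+G(u',v)\le G(u,v)+G(u',v')=F(u,v)+F(u',v').\qedhere
\]
\end{proof}

\begin{example}
Let $C(u,v)=uv$, let $\phi(t)=\exp(1-1/t)$ with $\phi(0)=0$, and let $\psi=\phi^{\theta}$ with $0<\theta\le1$. The function $\phi$ is not concave, since $\phi(1/2)=e^{-1}<1/2$. However, $C_\phi$ is the Clayton copula with parameter $1$, and \eqref{eq:cond} holds because $\phi^{1-\theta}$ is increasing. By Proposition \ref{prop:ext},
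$$C_{\phi,\psi}(u,v)=\left(\frac{1}{u\wedge v}+\frac{\theta}{u\vee v}-\theta\right)^{-1},\qquad u,v\in(0,1],$$
defines a copula. It belongs to the family of \citet{DQS2007}, and it shows that the proposition covers pairs $(\phi,\psi)$ to which Theorem \ref{thm:main} does not apply.
\end{example}

\section{Conclusions}

We have reproved the theorem of Xie, Yang and Zhu that $C_{\phi,\psi}$ is a copula whenever $(\phi,\psi)\in\Phi\times\Psi$ satisfies \eqref{eq:cond} and $\phi$ is concave. Once the problem is reduced to squares, the diagonal needs no separate treatment, and the 2-increasing property follows by adding two bounds supplied by concavity. The same reduction gives the conclusion when the concavity of $\phi$ is replaced by the assumption that $C_\phi$ is a copula.

\end{document}
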